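\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}
\title{Approaching the Reiger Bound at Exponential Block Length with Nonlinear Single Burst Correction Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the least redundancy of a binary code of length $n$ that corrects one cyclic burst of length at most $u$ is shown to be $2u+O(\sqrt{u\log u})$ whenever $2u\le n\le 2^{3u/4}$. The Reiger bound is therefore asymptotically tight at block lengths exponential in $u$, where the classical existence bound is about $2u+\log_2 n$. By the Abramson bound, the constant $3/4$ cannot be raised above $1$. For $2^{3u/4}\le n\le 2^{3u}$, redundancy $u+\frac43\log_2 n+O(\sqrt{u\log u})$ is achieved. The codes are defined by integer checksums and are not required to be linear. A second bound shows that a binary linear code correcting $M$ end-around phased-bursts of length at most $u$, with at least $2M$ subblocks of length at least $2u$, can have redundancy exactly $2Mu$ only if $M<u^2$.
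\end{abstract}
\begin{IEEEkeywords}
Burst correction bounds, Reiger bound, Abramson bound, cyclic burst error, multiple phased-burst correction, skew-symmetric matrices.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{ading} on a radio link and defects on a storage medium both corrupt runs of neighboring bits. The basic question for single burst correction (SBC) is how many redundant bits are needed to correct one burst of length $u$ in a block of length $n$. Two lower bounds are classical: the Reiger bound $2u$ \cite{reiger}, and the Abramson bound, which is about $u+\log n$ \cite{abramson}. (Logarithms are to base 2.) Fong \cite{fong} extended the counting behind the Abramson bound to multiple phased-burst correction (MPBC), in order to measure the rate efficiency of such codes.

When $u$ is fixed and $n$ is large, the question is well understood. Abdel-Ghaffar, McEliece, Odlyzko and van Tilborg \cite{amot} proved that infinitely many cyclic codes meet the Abramson bound for each $u$; see also \cite{etzion}, \cite{sun}. At the other extreme, $\log n=o(u)$, the greedy bound of Campopiano \cite{camp} gives redundancy $2u+\log n+O(1)$, which matches the Reiger bound to first order. When $\log n$ is proportional to $u$, however, the best earlier upper bound that we know of is still $2u+\log n$ to first order. Fire codes \cite{fire} reach this value for $\log n\ge u$. The difficulty comes from the small alphabet together with the unknown starting point of the burst. Reed--Solomon codes meet the Reiger bound if the alphabet is large, or if the bursts are aligned with $u$-bit symbols \cite{roth}.

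The goal of this paper is to determine the optimal redundancy, to first order, over an exponential range of lengths. It is proved that $2u+O(\sqrt{u\log u})$ bits suffice for all $n\le 2^{3u/4}$ if linearity is not required. In that range the term $\log n$ disappears, and an arbitrary burst costs asymptotically no more than an aligned one. The earlier bound is also improved to first order for every fixed ratio $0<(\log n)/u<3$. A shorter second result shows that alignment does matter for linear codes that are to meet the Reiger bound exactly while correcting many bursts.

Several ingredients are borrowed. Separate checks for the pattern and for the location of a burst go back to Fire \cite{fire}, and codes defined by integer checksums to Varshamov and Tenengolts \cite{vt}. The use of a sum of squares of small integers to exclude solutions of an equation follows Behrend \cite{behrend}. Theorem \ref{thm:skew} is an additive relative of the Kerdock sets that correspond to the lattice ovoids of Conway, Kleidman and Wilson \cite{ckw}, combined with the standard passage to a subfield by the trace; see \cite{bartoli}, \cite{kantor} for this background.

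\section{Preliminaries}

The error model and the classical bounds are recalled first. This is followed by the arithmetic used in the construction.

A \emph{cyclic burst} of length at most $u$ is a binary vector whose non-zeros lie in $u$ cyclically consecutive positions. The zero vector is included. A set $\mathcal C\subseteq\{0,1\}^n$ is an \emph{SBC code} for burst length $u$ if no word differs from each of two distinct codewords by such a burst. Its \emph{redundancy} is $n-\log|\mathcal C|$. The least redundancy of an SBC code, linear or not, is denoted by $r(n,u)$. For $n\ge 2u$,
\begin{equation}\label{eqn:lower}
r(n,u)\ge\max\{2u,\ \log(n2^{u-1}+1)\}.
\end{equation}
The first term is the Reiger bound, which holds because two codewords cannot agree outside the first $2u$ positions. The second is the Abramson bound, which counts the cyclic bursts. In the other direction, a word is confusable with at most $(n2^u)^2$ words, itself included, so a greedy choice gives
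\begin{equation}\label{eqn:greedy}
r(n,u)\le 2u+2\log n .
\end{equation}

Let $\zeta$ be the complex eighth root of unity with argument $\pi/4$. Each $w\in\Z[\zeta]$ is uniquely of the form $a_0+a_1\zeta+a_2\zeta^2+a_3\zeta^3$, and the integers $a_i$ are called its \emph{digits}. The ring $\Z[\zeta]$ contains $\sqrt2=\zeta+\zeta^{-1}$. For $\theta=a+g\sqrt2\in\Z[\sqrt2]$, write $\theta^{\pm}=a\pm g\sqrt2$.

If $\bar w$ is the complex conjugate of $w$, then $w\bar w\in\Z[\sqrt2]$. The automorphism $\zeta\mapsto\zeta^3$ negates $\sqrt2$ and commutes with conjugation, so $(w\bar w)^+$ and $(w\bar w)^-$ are the squared absolute values of $w$ and of its image. Hence, if $w\ne0$ has all of its digits in $(-q,q)$,
\begin{equation}\label{eqn:positive}
0<(w\bar w)^{\pm}<16q^2 .
\end{equation}

For a prime $p\equiv1\pmod 8$, fix the ring homomorphism $\phi:\Z[\zeta]\to\F_p$ that sends $\zeta$ to a chosen element of order 8. If $\theta\in\Z[\sqrt2]$ and $\phi(\theta)=0$, then $p$ divides the integer $\theta^+\theta^-$. Therefore
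\begin{equation}\label{eqn:small}
\phi(\theta)=0\ \text{ and }\ |\theta^+\theta^-|<p\quad\Longrightarrow\quad\theta=0 .
\end{equation}

\section{Single burst correction bound}

In this section, the main bound is stated and the codes that achieve it are constructed.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $u\ge2$ and $2u\le n\le2^{3u}$,
\begin{equation}\label{eqn:main}
r(n,u)\le u+\max\Bigl\{u,\ \tfrac43\log n\Bigr\}+C\sqrt{u\log u}.
\end{equation}
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

Combining (\ref{eqn:main}) with (\ref{eqn:lower}) gives the following.

\begin{corollary}\label{cor:reiger}
If $2u\le n\le 2^{3u/4}$, then
\begin{equation}\label{eqn:reiger}
2u\le r(n,u)\le 2u+C\sqrt{u\log u}.
\end{equation}
\end{corollary}

In terms of code rate, the best SBC code in this range has rate $1-(2+o(1))u/n$ as $u\to\infty$. The same holds when end-around bursts are excluded, since the Reiger bound does not use them. Table \ref{tab:compare} compares the bounds.

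\begin{table}[htbp]
\caption{First-order redundancy, divided by $u$}
\label{tab:compare}
\centering
\begin{tabular}{l|ccccc}
$(\log n)/u$ & $1/4$ & $1/2$ & $3/4$ & $1$ & $2$\\ \hline
Campopiano \cite{camp} & $9/4$ & $5/2$ & $11/4$ & $3$ & $4$\\
Theorem \ref{thm:main} & $2$ & $2$ & $2$ & $7/3$ & $11/3$\\
Lower bound (\ref{eqn:lower}) & $2$ & $2$ & $2$ & $2$ & $3$
\end{tabular}
\end{table}

The idea of the construction is as follows. The word is cut into frames of slightly more than $u$ bits. Adding the frames reveals the burst pattern $\mathbf z$, folded into one frame. In \cite{fong} the start of an end-around pattern is identified by its error free gap, and a Fire code spends about $u$ extra bits to create such a gap. Here there is almost no gap, so the start must be found in another way.

A second checksum multiplies the $k$th frame by a skew-symmetric matrix $A_k$ and adds a small multiple of the conjugate frame. Since $\mathbf z^TA_k\mathbf z=0$, the inner product of this checksum with $\mathbf z$ eliminates the unknown matrix. Apart from one cross term, what remains is a weighted sum of squares, which is too small to wrap around modulo $p$. It is monotone in the point where the burst crosses a frame boundary, and so it shows how the pattern is split. The matrix $A_k$ then identifies the frame.

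The first requirement is a large supply of skew-symmetric matrices with nonsingular differences.

\begin{thm}\label{thm:skew}
Let $f,h\ge1$, $B=4f$ and $m=6fh$, and let $p\equiv1\pmod8$ be a prime with $p>6f4^h$. Then there are skew-symmetric $B\times B$ matrices $N_1,\dots,N_m$ over $\F_p$ such that $\sum_i\epsilon_iN_i$ is nonsingular for every non-zero $\epsilon\in\{-1,0,1\}^m$.
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app:skew}.
\end{IEEEproof}

The ratio $m/(B\log p)$ can be made close to $3/4$, and this is the source of the exponent in Corollary \ref{cor:reiger}.

The weights in the sum of squares must stay small, so they cannot increase along the whole word. They are taken instead from closed tours in $\Z[\sqrt2]$, where the two orderings given by $\theta^+$ and $\theta^-$ are available.

\begin{dfn}\label{dfn:graph}
Let $W=B^2$, and identify the grid point $(a,g)\in\Z^2$ with $a+g\sqrt2$. For $1\le g\le2m$, \emph{tour} $g$ is the closed walk that moves in unit steps along the straight segments
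\begin{align*}
(0,0)&\to(0,g)\to(W,g)\to(W,2m+1)\\
&\to(-2,2m+1)\to(-2,0)\to(0,0).
\end{align*}
Its second segment is called \emph{lane} $g$. The directed graph $\Gamma$ is the union of the tours.
\end{dfn}

Every tour has $\ell=2W+4m+6$ edges, and no edge is used in both directions. The graph has at most $\ell^2$ vertices, and any two vertices $c,c'$ satisfy $|(c-c')^\pm|\le\ell$.

\begin{lem}\label{lem:separate}
For any two distinct edges $e,e'$ of $\Gamma$ there is a sign $\sigma\in\{+,-\}$ such that the numbers $(c-c')^\sigma$, with $c$ an end of $e$ and $c'$ an end of $e'$, are all non-negative or all non-positive.
\end{lem}

\begin{IEEEproof}
Draw $(a,g)$ at the point $(a,g\sqrt2)$. If an edge has midpoint $(x,y)$, then the values $c^\pm$ at its ends bound an interval with center $x\pm y$. The radius is $1/2$ for a horizontal edge and $\sqrt2/2$ for a vertical one. Let $(\delta_x,\delta_y)$ be the difference of the midpoints of $e$ and $e'$. For one of the two signs, the centers are at distance $|\delta_x|+|\delta_y|$.

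This distance is at least $1$ for two horizontal edges, and at least $(1+\sqrt2)/2$ for one edge of each kind. It is at least $\sqrt2$ for two vertical edges, because these occur only at even $a$. In each case the two intervals have disjoint interiors.
\end{IEEEproof}

Each frame is now given a vertex and a matrix, in such a way that the matrix changes in at most two entries from one frame to the next.

\begin{thm}\label{thm:walk}
Under the assumptions of Theorem \ref{thm:skew}, let $L$ be even with $4\le L\le2^m$, and let $T=L\ell$. Then there are a closed directed walk $(c_k)_{k\in\Z/T\Z}$ in $\Gamma$, skew-symmetric $B\times B$ matrices $(A_k)_{k\in\Z/T\Z}$ over $\F_p$, and a skew-symmetric matrix $D_e$ for each edge $e$ of $\Gamma$, such that:
\begin{enumerate}
\item $A_{k+1}-A_k=D_e$, where $e=(c_k,c_{k+1})$;
\item $D_e$ has at most two non-zero entries, and is zero unless $e$ lies in a lane;
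\item $A_k-A_{k'}$ is nonsingular if $c_k=c_{k'}$ and $k\ne k'$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app:walk}.
\end{IEEEproof}

Call an index $j\in\{1,\dots,B\}$ \emph{marked} at a vertex $c$ if column $j$ of $D_e$ is non-zero for some edge $e$ incident with $c$. A vertex meets at most two lane edges, so at most four indices are marked at it. Now let $q\ge2$ be an integer, and assume that
\begin{equation}\label{eqn:prime}
p>R:=\max\{(16B\ell q^2)^2,\ 6f4^h\}.
\end{equation}
There are at most $B\ell^2$ pairs $(c,j)$, so they can be given distinct non-zero labels $\tau(c,j)\in\F_p$.

\begin{dfn}\label{dfn:syndrome}
Let $X=(X_{k,j})$ be a $T\times B$ array over $\Z[\zeta]$. Its rows are called \emph{frames}, and its cells are ordered cyclically, frame by frame. Let $\mathbf x_k$ be frame $k$, written as a column vector. The \emph{syndrome} $S(X)$ consists of
\begin{align}
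S_1&=\sum_k\mathbf x_k \pmod{2q},\label{eqn:s1}\\
S_2&=\sum_k\bigl(A_k\,\phi(\mathbf x_k)+\phi(c_k\bar{\mathbf x}_k)\bigr),\label{eqn:s2}\\
S_{3,i}&=\sum_k\ \sum_{j\text{ marked at }c_k}\phi(X_{k,j})\,\tau(c_k,j)^i,\label{eqn:s3}
\end{align}
where $0\le i\le15$. In (\ref{eqn:s1}) each digit is reduced modulo $2q$, and in (\ref{eqn:s2}) conjugation and $\phi$ act on each entry.
\end{dfn}

The map $S$ is additive and takes at most $(2q)^{4B}p^{B+16}$ values. Its essential property is the following.

\begin{thm}\label{thm:unique}
Let $E$ and $E'$ be arrays whose digits all lie in $(-q,q)$, and suppose that each is zero outside some $B$ cyclically consecutive cells. If (\ref{eqn:prime}) holds and $S(E)=S(E')$, then $E=E'$.
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app:unique}.
\end{IEEEproof}

The codes of Theorem \ref{thm:main} are obtained by writing binary words as arrays and collecting the words with a common syndrome. Every such class is an SBC code, and the largest one is selected. No efficient encoder is claimed.

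\section{Multiple phased-burst correction bound}

In this section, exact equality in the Reiger bound is considered for the linear MPBC codes of \cite{fong}. A word of length $n=tv$ consists of $t$ subblocks of length $v$. A code \emph{corrects $M$ phased-bursts of length $u$} if it corrects every error pattern that is confined to $M$ subblocks and is a cyclic (end-around) burst of length at most $u$ within each of them.

\begin{thm}\label{thm:mpbc}
Let $M,u\ge1$, $t\ge2M$ and $v\ge2u$. A binary linear code that corrects $M$ phased-bursts of length $u$ has redundancy at least $2Mu$. If its redundancy equals $2Mu$, then
\begin{equation}\label{eqn:mpbc}
2M(2^u-1)\Bigl(1-\frac1u\Bigr)^{2M-1}\ge1,
\end{equation}
and in particular $M<u^2$.
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app:mpbc}.
\end{IEEEproof}

The first assertion is the usual Reiger argument. The second adds only one bit to it, but it separates aligned from unaligned bursts. Take $v=2u$ and $t=2M$, and restrict each burst to the left or the right half of its subblock. A Reed--Solomon code over $\F_{2^u}$ then achieves redundancy $2Mu$ for every $M\le2^{u-2}$. Once the bursts may start anywhere in their subblocks, the range of $M$ is at most quadratic in $u$.

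\section{Conclusion}

The optimal redundancy of binary SBC codes has been determined to first order for $2u\le n\le2^{3u/4}$, where it equals the Reiger bound. For linear MPBC codes with at least $2M$ subblocks of length at least $2u$, exact equality in the Reiger bound has been shown to force $M<u^2$.

Two questions are not settled here. The first is whether linear codes can achieve (\ref{eqn:reiger}). The second is whether redundancy $(2+o(1))u$ suffices up to $n=2^u$, which is the limit set by the Abramson bound.

\appendices

\section{Proof of Theorem \ref{thm:skew}}\label{app:skew}
Let $K=\F_{p^f}$, and let $\Tr:K\to\F_p$ be the trace. The skew-symmetric $4\times4$ matrices $\Lambda=(\lambda_{ij})$ over $K$ form an $\F_p$-space of dimension $6f$. They satisfy $\det\Lambda=(\Pf\Lambda)^2$, where
\[
\Pf\Lambda=\lambda_{12}\lambda_{34}+(-\lambda_{13})\lambda_{24}+\lambda_{14}\lambda_{23}.
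\]
In each of the three products, expand the first factor in a basis of $K$ and the second in the trace-dual basis. In these coordinates, $\Tr\Pf\Lambda=\sum_{i=1}^{3f}x_iy_i$. Choose $\iota\in\F_p$ with $\iota^2=-1$. The invertible substitution $x_i=\alpha_i+\iota\beta_i$, $y_i=\alpha_i-\iota\beta_i$ turns the form into a sum of $6f$ squares. Thus there is a basis $\Lambda_1,\dots,\Lambda_{6f}$ with
\begin{equation}\label{eqn:squares}
\Tr\Pf\Bigl(\sum_ia_i\Lambda_i\Bigr)=\sum_ia_i^2\qquad(a_i\in\F_p).
\end{equation}

Let $G(\Lambda)$ be the matrix of the bilinear form $(\mathbf x,\mathbf y)\mapsto\Tr(\mathbf x^T\Lambda\mathbf y)$ in a fixed $\F_p$-basis of $K^4$. It is a skew-symmetric $B\times B$ matrix that depends $\F_p$-linearly on $\Lambda$. Since the trace form is nondegenerate, $G(\Lambda)$ is nonsingular whenever $\Lambda$ is.

Take $N_1,\dots,N_m$ to be the matrices $2^jG(\Lambda_i)$ with $1\le i\le6f$ and $0\le j<h$. Consider a combination of them with coefficients in $\{-1,0,1\}$, not all zero. It equals $G(\sum_ia_i\Lambda_i)$ for integers $a_i$ with $|a_i|<2^h$. These integers are not all zero, because a non-empty signed sum of distinct powers of two cannot vanish. Then $0<\sum_ia_i^2<6f4^h<p$. By (\ref{eqn:squares}) the Pfaffian is non-zero, so the combination is nonsingular. $\hfill\blacksquare$

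\section{Proof of Theorem \ref{thm:walk}}\label{app:walk}
Put $N_{m+i}=-N_i$ for $1\le i\le m$. Since $W\ge\binom B2$, each $N_g$ can be written as $\sum_{a=1}^WD_{g,a}$, where every $D_{g,a}$ is skew-symmetric with at most two non-zero entries. Assign $D_{g,a}$ to the edge of lane $g$ from $(a-1,g)$ to $(a,g)$, and assign zero to all other edges. This gives property 2. Define $Q(c)=\sum_{i=1}^aD_{g,i}$ if $c=(a,g)$ with $0<a<W$ and $1\le g\le2m$, and $Q(c)=0$ at all other vertices.

The cube $\{0,1\}^m$ contains a simple cycle of length $L$. To obtain one, traverse the first $L/2$ words of a Gray code on $m-1$ bits with a 0 appended, and then traverse them backwards with a 1 appended. For $\omega\in\{0,1\}^m$ let $N(\omega)=\sum_i\omega_iN_i$. Each step of the cycle adds some $N_g$, $1\le g\le2m$, to $N(\omega)$. Replacing that step by tour $g$ gives a closed walk $(c_k)$ of length $T$.

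Let $A_0=N(\omega)$ for the first vertex $\omega$ of the cycle, and define the other $A_k$ by property 1. The increments along tour $g$ add up to $N_g$, so $A_T=A_0$ as required.

Now cut the closed walk into $L$ segments, starting a new segment whenever the walk arrives at the right end of a lane along that lane. A segment runs from some $(W,g)$ upwards, along the top, down the left side, along the bottom, up to some $(0,g')$, and on to $(W-1,g')$. It therefore repeats no vertex. Throughout a segment,
\[
A_k=N(\omega)+Q(c_k)
\]
for a single vertex $\omega$ of the cycle, and different segments have different $\omega$. If $c_k=c_{k'}$ and $k\ne k'$, then $k$ and $k'$ lie in different segments. Hence $A_k-A_{k'}=N(\omega)-N(\omega')$ with $\omega\ne\omega'$, and this is nonsingular by Theorem \ref{thm:skew}. $\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:unique}}\label{app:unique}
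There are $k$ and $s\in\{1,\dots,B\}$ such that $E$ is supported on the cells $(k,j)$ with $j\ge s$ and $(k+1,j)$ with $j<s$. Exactly one of these cells lies in column $j$, and its entry is denoted by $w_j$. Let $e=(c_k,c_{k+1})$, and put
\[
c(j)=\begin{cases}c_{k+1},& j<s,\\ c_k,& j\ge s.\end{cases}
\]
Define $k'$, $s'$, $w'_j$, $e'$ and $c'(j)$ in the same way for $E'$.

\emph{Step 1: the patterns agree.} By (\ref{eqn:s1}), the digits of $w_j-w_j'$ are multiples of $2q$. They lie in $(-2q,2q)$, so $w_j=w_j'$. Let $J=\{j:w_j\ne0\}$. If $J$ is empty, both arrays are zero, so assume that it is not. Let $\mathbf z$ be the vector with entries $z_j=\phi(w_j)$. For $j\in J$, (\ref{eqn:positive}), (\ref{eqn:small}) and (\ref{eqn:prime}) give $\phi(w_j\bar w_j)\ne0$. Thus $z_j\ne0$ exactly when $j\in J$, and in particular $\mathbf z\ne0$.

\emph{Step 2: the marked cells agree.} Each array contributes at most eight non-zero terms to (\ref{eqn:s3}), and the labels of its terms are distinct. The two arrays together involve at most 16 labels. The vectors $(1,\tau,\dots,\tau^{15})$ for these labels are linearly independent, so the same labels occur with non-zero coefficients in both arrays. Consequently,
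\begin{equation}\label{eqn:marked}
j\in J\text{ and }j\text{ marked at }c(j)\ \Longrightarrow\ c'(j)=c(j).
\end{equation}
The same holds with the roles of $E$ and $E'$ exchanged.

\emph{Step 3: the cross terms agree.} Let $\mathbf z_{<s}$ be $\mathbf z$ with the entries $j\ge s$ set to zero. By property 1 of Theorem \ref{thm:walk},
\begin{equation}\label{eqn:expand}
S_2(E)=A_k\mathbf z+D_e\mathbf z_{<s}+\bigl(\phi(c(j)\bar w_j)\bigr)_{j=1}^B .
\end{equation}
Since $p$ is odd and $A_k$ is skew-symmetric, $\mathbf z^TA_k\mathbf z=0$. Hence
\begin{equation}\label{eqn:tag}
\mathbf z^TS_2(E)=\gamma+\phi\Bigl(\sum_jc(j)w_j\bar w_j\Bigr),
\end{equation}
where $\gamma=\mathbf z^TD_e\mathbf z_{<s}$. Let $\gamma'$ be the corresponding term for $E'$.

Suppose that $\gamma\ne0$. Then $D_e\ne0$, and its non-zero entries are at $(i,j)$ and $(j,i)$ for some $i<j$. By skew-symmetry, $\gamma=(\mathbf z-\mathbf z_{<s})^TD_e\mathbf z_{<s}$. It follows that $i<s\le j$, that $i,j\in J$, and that $\gamma=z_j(D_e)_{ji}z_i$.

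Both $i$ and $j$ are marked at both ends of $e$, so (\ref{eqn:marked}) gives $c'(i)=c_{k+1}$ and $c'(j)=c_k$. These vertices differ and $i<j$, which forces $i<s'\le j$ and $e'=e$. Therefore $\gamma'=\gamma$. The same argument applies if $\gamma'\ne0$, and so $\gamma=\gamma'$ in all cases.

\emph{Step 4: the vertices agree.} By (\ref{eqn:tag}) and Step 3, the element
\[
\theta=\sum_{j\in J}\bigl(c(j)-c'(j)\bigr)w_j\bar w_j\in\Z[\sqrt2]
\]
satisfies $\phi(\theta)=0$. By (\ref{eqn:positive}), $|\theta^\pm|\le16B\ell q^2$. Then (\ref{eqn:prime}) and (\ref{eqn:small}) give $\theta=0$.

There is a sign $\sigma$ for which the numbers $(c(j)-c'(j))^\sigma$ are all non-negative or all non-positive. If $e\ne e'$, this is Lemma \ref{lem:separate}. If $e=e'$ and $s\ge s'$, every difference $c(j)-c'(j)$ is $0$ or $c_{k+1}-c_k$, so either sign will do. The case $e=e'$, $s<s'$ is symmetric.

The terms of the sum $\theta^\sigma=0$ therefore cannot cancel, and each of them vanishes. Since $(w_j\bar w_j)^\sigma>0$ for $j\in J$,
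\begin{equation}\label{eqn:same}
c(j)=c'(j)\quad\text{for all }j\in J.
\end{equation}
In particular, the last term of (\ref{eqn:expand}) is the same for $E$ and $E'$.

\emph{Step 5: the frames agree.} Suppose first that $c(j)$ takes two values on $J$. As in Step 3, (\ref{eqn:same}) then gives $e=e'$, and it also gives $\mathbf z_{<s}=\mathbf z_{<s'}$. By (\ref{eqn:expand}), $(A_k-A_{k'})\mathbf z=0$. Since $c_k=c_{k'}$ and $\mathbf z\ne0$, property 3 forces $k=k'$. Each non-zero $w_j$ thus lies in the same cell of both arrays.

Suppose instead that $c(j)$ is constant on $J$. By (\ref{eqn:same}), so is $c'(j)$. Consecutive frames have different vertices, so $E$ lies in a single frame $\kappa$ and $E'$ in a single frame $\kappa'$, with $c_\kappa=c_{\kappa'}$. Now (\ref{eqn:s2}) gives $(A_\kappa-A_{\kappa'})\mathbf z=0$, and property 3 forces $\kappa=\kappa'$. In both cases $E=E'$. $\hfill\blacksquare$

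\section{Proof of Theorem \ref{thm:main}}\label{app:main}
If $\log n\le\sqrt{u\log u}$, the theorem follows from (\ref{eqn:greedy}). Since $\log n\le3u$, it also follows from (\ref{eqn:greedy}) for bounded $u$, by enlarging $C$. Assume therefore that $u$ is large and that $\log n>\sqrt{u\log u}$. All implied constants below are absolute.

\emph{Parameters.} Set
\begin{gather*}
f=\Bigl\lceil\sqrt{u/\log u}\,\Bigr\rceil,\qquad B=4f,\qquad d=\Bigl\lceil\frac{u}{B-1}\Bigr\rceil,\\
q=2^{\lceil(d+1)/4\rceil},\qquad h=\Bigl\lceil\frac{\log n}{6f}\Bigr\rceil,\qquad m=6fh.
\end{gather*}
Then $m\ge\log n$ and $\ell=2B^2+4m+6=O(u)$. By the prime number theorem for arithmetic progressions \cite{davenport}, the interval $(R,2R]$ contains a prime $p\equiv1\pmod8$ for all sufficiently large $R$. Fix such a prime for the $R$ of (\ref{eqn:prime}).

Let $L=2\lfloor n/(2\ell Bd)\rfloor$ and $T=L\ell$. The length $n$ is larger than any fixed power of $u$ once $u$ is large, so $4\le2d\le L\le n\le2^m$. Thus Theorem \ref{thm:walk} applies. Moreover,
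\[
0\le n-TBd<2\ell Bd\le TB .
\]
The $n$ positions can therefore be divided into $TB$ consecutive cells of $d$ or $d+1$ bits each. Fix one such division. An interval that meets $B+1$ cells has more than $(B-1)d\ge u$ positions. Hence a cyclic burst of length at most $u$ lies within $B$ cyclically consecutive cells.

\emph{The code.} Given a binary word, pad each cell with zeros to $4\log q$ bits and read it as four digits in $\{0,\dots,q-1\}$. This maps words injectively to $T\times B$ arrays over $\Z[\zeta]$.

Suppose that two words have arrays $X,X'$ with $S(X)=S(X')$, and that a word with array $Y$ differs from each of them by a cyclic burst of length at most $u$. Then $E=Y-X$ and $E'=Y-X'$ have digits in $(-q,q)$, and each is supported on $B$ cyclically consecutive cells. By additivity, $S(E)=S(E')$. Theorem \ref{thm:unique} gives $E=E'$, so the two words are equal.

The words with any one syndrome thus form an SBC code. Taking the largest class gives
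\begin{equation}\label{eqn:count}
r(n,u)\le4B\log(2q)+(B+16)\log p .
\end{equation}

\emph{Redundancy.} From the choice of parameters, $4\log(2q)\le d+8$ and
\begin{align*}
\log p&\le\max\{d,2h\}+O(\log u),\\
Bd&\le u+O(u/B+B),\\
2hB&=8fh\le\tfrac43\log n+2B .
\end{align*}
Also $16\log p=O(u/B+\log u)$, because $\log n\le3u$. Substitution in (\ref{eqn:count}) yields
\[
r(n,u)\le u+\max\Bigl\{u,\tfrac43\log n\Bigr\}+O\Bigl(\frac uB+B\log u\Bigr),
\]
and the last term is $O(\sqrt{u\log u})$. $\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:mpbc}}\label{app:mpbc}
Let $H$ be a parity-check matrix of full rank, and put $\mu=2M$. Call an end-around interval of length $u$ in a subblock a \emph{window}. Consider $\mu$ disjoint windows, with at most two in any subblock. They can be divided into two groups of $M$, each with at most one window per subblock. A non-zero codeword supported on them would be the sum of two distinct correctable patterns, which is impossible. The corresponding $\mu u$ columns of $H$ are therefore independent, so the redundancy is at least $\mu u$. Assume from now on that it equals $\mu u$. Every such set of columns is then a basis.

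\emph{Longer intervals force a dual word.} Choose an end-around interval $I_j$ of length $u+1$ in each subblock $j=1,\dots,\mu$. Factor out the span of the $\mu(u-1)$ interior columns, and let $\mathbf a_j,\mathbf b_j$ be the images of the two end columns of $I_j$. Every choice of one vector from each pair is a basis of the quotient. Writing $\mathbf b_j=\sum_iP_{ij}\mathbf a_i$, it follows that all principal minors of the binary matrix $P$ equal 1.

Such a matrix is known to be triangular after a reordering of the indices (see, e.g., \cite{masuda}), and the short argument is recalled. Draw an arc $i\to j$ when $i\ne j$ and $P_{ij}=1$. A shortest directed cycle would have no chords. Its principal submatrix would have exactly two ones in each row and so would be singular. Hence there is no cycle, and some $i$ has $P_{ij}=0$ for all $j\ne i$. The linear functional that gives the coefficient of $\mathbf a_i$ defines a non-zero dual codeword that vanishes on every $I_j$ with $j\ne i$.

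Now choose the starting points of the $I_j$ independently and uniformly. For some fixed $i$, with probability at least $1/\mu$, there is a non-zero dual codeword that vanishes on all $I_j$ with $j\ne i$.

\emph{Such dual words are rare.} For a non-zero dual codeword $\xi$, let $\nu_j(\xi)$ and $\nu_j^*(\xi)$ be the numbers of end-around intervals in subblock $j$, of lengths $u$ and $u+1$ respectively, on which $\xi$ vanishes. Intervals are counted by their starting points. One window in each of the $\mu-1$ subblocks $j\ne i$ gives $(\mu-1)u$ independent columns, so
\begin{equation}\label{eqn:moment}
\sum_{\xi\ne0}\ \prod_{j\ne i}\nu_j(\xi)=v^{\mu-1}(2^u-1).
\end{equation}

Suppose that $\xi$ contributes to this sum. Then it has no $2u$ cyclically consecutive zeros in any of these subblocks. Otherwise it would vanish on two disjoint windows there and on one window in each of the other $\mu-2$ subblocks, and hence on a basis.

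A maximal string of zeros that contributes to $\nu_j(\xi)$ thus contributes at most $u$, and it contributes exactly one less to $\nu_j^*(\xi)$. Hence $\nu_j^*(\xi)\le(1-1/u)\nu_j(\xi)$ for each $j\ne i$. A word that does not contribute to (\ref{eqn:moment}) has $\prod_{j\ne i}\nu_j^*(\xi)=0$. By the union bound,
\[
\frac1\mu\le\sum_{\xi\ne0}\ \prod_{j\ne i}\frac{\nu_j^*(\xi)}{v}\le(2^u-1)\Bigl(1-\frac1u\Bigr)^{\mu-1},
\]
which is (\ref{eqn:mpbc}).

Finally, the left side of (\ref{eqn:mpbc}) is zero for $u=1$. For $u\ge2$ it is non-increasing in $\mu$ when $\mu\ge u$, and at $\mu=2u^2$ it is at most $2u^22^u\exp(-2u+1/u)$. This quantity is less than $0.97$ at $u=2$ and decreases as $u$ grows. Therefore (\ref{eqn:mpbc}) fails whenever $M\ge u^2$. $\hfill\blacksquare$

\begin{thebibliography}{99}

\bibitem{reiger} S. H. Reiger, ``Codes for the correction of `clustered' errors,'' \emph{IRE Trans. Inf. Theory}, vol. 6, pp. 16--21, 1960.

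\bibitem{abramson} N. M. Abramson, ``A class of systematic codes for non-independent errors,'' \emph{IRE Trans. Inf. Theory}, vol. 5, pp. 150--157, 1959.

\bibitem{fong} W. H. Fong, ``Coding bounds for multiple phased-burst correction and single burst correction codes,'' arXiv:1104.1408, 2011.

\bibitem{amot} K. A. S. Abdel-Ghaffar, R. J. McEliece, A. M. Odlyzko, and H. C. A. van Tilborg, ``On the existence of optimum cyclic burst-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, pp. 768--775, 1986.

\bibitem{etzion} T. Etzion, ``Constructions for perfect 2-burst-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, pp. 2553--2555, 2001.

\bibitem{sun} Y. Sun, Z. Lu, Y. Zhang, and G. Ge, ``Asymptotically optimal codes for $(t,s)$-burst error,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, pp. 1570--1584, 2025.

\bibitem{camp} C. N. Campopiano, ``Bounds on burst-error-correcting codes,'' \emph{IRE Trans. Inf. Theory}, vol. 8, pp. 257--259, 1962.

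\bibitem{fire} P. Fire, ``A class of multiple-error-correcting binary codes for non-independent errors,'' Sylvania Report RSL-E-2, 1959.

\bibitem{roth} R. M. Roth and P. O. Vontobel, ``List decoding of burst errors,'' arXiv:0808.2837, 2008.

\bibitem{vt} R. R. Varshamov and G. M. Tenengolts, ``Codes which correct single asymmetric errors,'' \emph{Autom. Remote Control}, vol. 26, pp. 286--290, 1965.

\bibitem{behrend} F. A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 32, pp. 331--332, 1946.

\bibitem{ckw} J. H. Conway, P. B. Kleidman, and R. A. Wilson, ``New families of ovoids in $O_8^+$,'' \emph{Geom. Dedicata}, vol. 26, pp. 157--170, 1988.

\bibitem{bartoli} D. Bartoli, N. Durante, G. G. Grimaldi, and M. Timpanella, ``Ovoids of $Q^+(7,q)$ of low-degree,'' arXiv:2502.02219, 2025.

\bibitem{kantor} W. M. Kantor, ``Spreads, translation planes and Kerdock sets. I,'' \emph{SIAM J. Algebraic Discrete Methods}, vol. 3, pp. 151--165, 1982.

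\bibitem{davenport} H. Davenport, \emph{Multiplicative Number Theory}, 3rd ed. New York: Springer, 2000.

\bibitem{masuda} M. Masuda and T. E. Panov, ``Semifree circle actions, Bott towers and quasitoric manifolds,'' \emph{Sb. Math.}, vol. 199, pp. 1201--1223, 2008.

\end{thebibliography}

\end{document}
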